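# Efficient estimation of the balanced estimand for rescue treatment at multiple visits, without positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescue medication can mask the effect of a randomised treatment. The balanced estimand of Michiels, Sotto, Vandebosch and Vansteelandt addresses this by giving each patient, in both arms, the rescue treatment that he or she would have received under control. Their inverse probability weighting estimator allows one switching time and relies on parametric models indexed by a dilution factor $\rho$. We identify the estimand when patients can switch at any of several visits, and develop an augmented estimator that accepts arbitrary regression methods. We impose no positivity condition: switching probabilities may equal 0 or 1, or approach these values arbitrarily often. We bound the error of the estimator in finite samples and prove a matching minimax lower bound. With accurate switching models, the optimal rate is $n^{-\min(\rho,1/2)}$, so that uniform root-$n$ estimation is possible exactly when $\rho\ge 1/2$. For $\rho>1/2$, under explicit rate conditions on the fitted models, the estimator is efficient and its Wald intervals are uniformly valid.

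*Keywords*: Intercurrent events, Treatment switching, Natural direct effect, Post-treatment confounding, Positivity, Minimax rate

## 1 Introduction

Trial protocols commonly allow patients whose disease is poorly controlled to start rescue medication. The ICH E9(R1) addendum (International Council for Harmonisation, 2019 [5]) asks that the estimand specify how this intercurrent event is handled. Ignoring the event mixes the effects of two drugs. Imagining it away requires predictions for patients who would never be left without rescue. Michiels et al. (2020 [11]) therefore introduced the balanced estimand, which fixes each patient's use of rescue medication at its value under control. They identified it under a sensitivity model with a dilution factor $\rho$. They also gave an inverse probability weighting (IPW) estimator that is consistent and asymptotically linear when two parametric switching models are correct.

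That result concerns a single switching time. Several switching times and efficient, doubly robust estimation were left for future work. Michiels et al. also observed that one large weight can dominate their estimator. This difficulty is built into the application. In a diabetes trial, for instance, rescue is largely dictated by glucose values, so switching probabilities close to 0 or 1 are to be expected. Standard theory for efficient estimators excludes such probabilities through a positivity assumption.

In this paper, we treat any fixed number of visits, without parametric models and without positivity. For bounded outcomes and a bounded shift in the log odds of switching between the arms, we construct an estimator whose mean absolute error is at most a constant times

$$
\mathcal R_n(\epsilon,\delta,\alpha,\beta)=n^{-\min(\rho,1/2)}+\epsilon^{2\rho}+\epsilon\,\delta^{\max(2\rho-1,0)}+\alpha(\alpha+\beta). \tag{1}
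$$

Here $\epsilon$ and $\delta$ are the errors of the fitted switching probabilities and outcome regressions, and $\alpha$ and $\beta$ are the errors of fitted functions of the baseline covariates. The estimator does not need to know these errors. We show that no estimator improves on (1) in the worst case. We also establish efficiency for $\rho>1/2$, which covers the range $[0.8,1]$ recommended by Michiels et al.

## 2 Setting

We observe $n$ independent copies of $(C,R,L_1,S_1,\dots,L_K,S_K,Y)$. Here $C$ contains baseline covariates, $R$ equals 1 for active treatment and 0 for control, and $L_k$ is a vector of measurements taken at visit $k$ before the decision on rescue. The visit at which the patient switches is $T\in\{1,\dots,K,\infty\}$, and $S_k=1\{T=k\}$. The outcome is bounded and scaled so that $|Y|\le1$. The randomisation probability $\pi=P(R=1\mid C)$ is known and lies in $[\pi_0,1-\pi_0]$ for some $\pi_0>0$.

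Let $H_k=(C,L_1,S_1,\dots,S_{k-1},L_k)$ be the history at visit $k$. Let $P_r$ be the law that draws $C$ from its marginal distribution and the other variables from their distribution given $C$ and $R=r$. We write $E_r$ for expectation under $P_r$ and $\|\cdot\|$ for the $L^2(P_1)$ norm. The switching probability in the active arm is

$$p_k=P(S_k=1\mid H_k,R=1),$$

which is zero once the patient has switched.

### 2.1 Balanced estimand

Let $T^r$ be the switching visit under assignment to arm $r$, let $S^r_k=1\{T^r=k\}$, and let $Y^0$ be the outcome under control. Let $X^t=(C,L_1^{1t},\dots,L_K^{1t},Y^{1t})$ collect the potential values under active treatment with a switch at visit $t$. Rescue cannot affect earlier measurements, so $(L_1^{1t},\dots,L_k^{1t})$ has the same value $\bar L_k^1$ for all $t\ge k$. The balanced estimand is the natural direct effect (Robins and Greenland, 1992 [14])

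$$\mu=E\big(Y^{1T^0}\big)-E\big(Y^0\big).$$

It balances both the use and the timing of rescue medication. For $K=1$ it is the estimand of [11].

## 3 Identification

Fix $\rho\in(0,1]$ and known offsets $q_k=q_k(H_k)$, which will usually be zero. Define

$$\sigma(p,c)=\frac{e^{c}p^\rho}{e^{c}p^\rho+(1-p)^\rho},\qquad 0\le p\le 1,$$

so that $\operatorname{logit}\sigma(p,c)=c+\rho\operatorname{logit}p$. We make three assumptions.

- **(A1)** Consistency holds, and $R$ is independent of the potential outcomes given $C$.
- **(A2)** For $r=0,1$ and $t\ge k$, $S_k^r$ is independent of $X^t$ given $C$, $\bar L^1_k$ and $T^r\ge k$.
- **(A3)** For some unspecified real functions $a_k=a_k(C)$,
$$P(S_k^0=1\mid C,\bar L_k^1,T^0\ge k)=h_k:=\sigma(p_k,a_k+q_k),$$
where $p_k$ and $q_k$ are evaluated at the history with covariates $(C,\bar L^1_k)$ and no earlier switch.

For $K=1$, (A2) consists of the ignorability and cross-world assumptions of [11]. The main model of that paper is (A3) with zero offset, logistic $p_1$ and linear $a_1$. The general tilt model in its appendix is (A3) with $\rho=1$.

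Write $g_k(s)=p_k^s(1-p_k)^{1-s}$ and $f_k(s)=h_k^s(1-h_k)^{1-s}$ for $s=0,1$, and put

$$G_k=\prod_{j\le k}g_j(S_j),\qquad W_k=\prod_{j\le k}\frac{f_j(S_j)}{g_j(S_j)},\qquad G_0=W_0=1 .$$

**Theorem 1.** *Under (A1)–(A3), $\mu=E_1(W_KY)-E_0(Y)$. The weights are uniquely determined by solving, for $k=1,\dots,K$ in turn,*

$$E_1\{W_{k-1}\,\sigma(p_k,a_k+q_k)\mid C\}=E_0(S_k\mid C). \tag{2}$$

*An observed data law is compatible with (A1)–(A3) if and only if, at each step and for almost every $C$, the three numbers*

$$E_1(W_{k-1}1\{p_k=1\}\mid C),\qquad E_0(S_k\mid C),\qquad E_1(W_{k-1}1\{p_k>0\}\mid C)$$

*are either strictly increasing or all equal.*

The proof in appendix A.1 combines the argument of [11] with the g-formula (Robins, 1986 [13]). When the three numbers are equal, $a_k$ is immaterial and we set it to zero.

From now on, fix $A\ge1$ with $|q_k|\le A$, and let $\mathcal M$ be the set of all compatible laws with $|a_k|\le A$. With zero offsets, this bounds the log odds of switching under control for a patient whose switching probability under treatment is one half. It does not keep $p_k$ away from 0 or 1. We write $\lesssim$ for an inequality up to a constant that depends only on $K$, $A$, $\rho$ and $\pi_0$.

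The role of $\rho=1/2$ can already be seen. Every law in $\mathcal M$ satisfies

$$W_k\lesssim G_k^{\rho-1},\qquad E_1(1/G_k)\le K+1 \tag{3}$$

(see appendix A.1). The weights therefore have uniformly bounded variance when $\rho\ge1/2$, even though they may be unbounded. By contrast, the mean outcome without rescue is not even identified on $\mathcal M$, since $p_k$ may equal 1.

## 4 Augmented inverse probability weighting estimator

### 4.1 Construction

Starting from $V_{K+1}=Y$, define for $k=K,\dots,1$

$$m_k(s)=E_1(V_{k+1}\mid H_k,S_k=s),\qquad D_k=m_k(1)-m_k(0)-b_k,\qquad V_k=m_k(0)+h_kD_k, \tag{4}$$

where $b_k=b_k(C)$ solves

$$E_1\{W_{k-1}h_k(1-h_k)D_k\mid C\}=0. \tag{5}$$

We set $m_k(s)=0$ when $g_k(s)=0$, and $b_k=0$ when (5) holds for every value of $b_k$. Thus $b_k$ is a weighted average of the contrast $m_k(1)-m_k(0)$. Subtracting it removes the first-order effect of errors in $a_k$.

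Let $Z=Y-\sum_kb_kS_k$, $u_1=E_1(V_1\mid C)$ and $u_0=E_0(Z\mid C)$. Backward induction gives $|V_{k+1}|\le3^{K-k}$ and $|b_k|\le2\cdot3^{K-k}$, so $m_k$, $b_k$, $u_0$ and $u_1$ are bounded by $3^K$. Finally, put

$$\Phi=V_1+\sum_{k=1}^KW_k\big\{V_{k+1}-m_k(S_k)+\rho(S_k-h_k)D_k\big\}, \tag{6}$$

$$\phi=\frac R\pi(\Phi-u_1)-\frac{1-R}{1-\pi}(Z-u_0)+u_1-u_0 .$$

Since $E\phi=\mu$, we estimate $\mu$ by averaging a fitted version of $\phi$. Hats denote substitution of fitted functions in the above formulas. Steps 1–3 use an independent training sample.

1. Fit $\hat p_k$ by binary regression in the active arm, with $\hat p_k=0$ after a switch.

2. For $k=1,\dots,K$, fit $\hat a_k(C)$ using the estimating function
$$\frac R\pi\hat W_{k-1}\,\sigma(\hat p_k,a_k+q_k)-\frac{1-R}{1-\pi}S_k. \tag{7}$$

3. For $k=K,\dots,1$, obtain $\hat m_k$ by regressing $\hat V_{k+1}$ on $(H_k,S_k)$ in the active arm, and fit $\hat b_k(C)$ using
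$$\frac R\pi\hat W_{k-1}\hat h_k(1-\hat h_k)\{\hat m_k(1)-\hat m_k(0)-b_k\}. \tag{8}$$
Obtain $\hat u_1$ and $\hat u_0$ by regressing $\hat V_1$ and $\hat Z$ on $C$ in the active and control arm, respectively.

4. For each of the $n$ patients, let $U_i=1/(\pi_i\hat G_{K,i})\in(0,\infty]$ if $R_i=1$, and $U_i=0$ otherwise. Remove the largest $U_i$ one at a time until the remaining values sum to at most $4(K+1)n$. For the patients whose value was removed, called *trimmed*, set $\hat W_{1,i}=\dots=\hat W_{K,i}=0$.

5. Compute $\hat\mu=n^{-1}\sum_{i=1}^n\hat\phi_i$, including the trimmed patients.

Step 4 enforces a sample version of (3) and has no tuning parameter. No model for the density of $L_k$ is needed.

Theorems 2 and 3 apply to any method of fitting in steps 1–3, provided that $\hat p_k\in[0,1]$, $|\hat a_k|\le A$, and $\hat m_k,\hat b_k,\hat u_r$ are bounded by $3^K$.

### 4.2 Error bound and efficiency

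Let $d_k^2=\sum_s\{\hat g_k(s)^{1/2}-g_k(s)^{1/2}\}^2$, and define

$$\epsilon=\max_k\|d_k\|,\qquad \delta=\max_k\big\|\hat m_k(S_k)-E_1(\hat V_{k+1}\mid H_k,S_k)\big\|,$$

$$\alpha=\max_k\|\hat a_k-a_k\|,\qquad\beta=\max_k\|\hat b_k-b_k\| .$$

Thus $\epsilon$ is the Hellinger error in step 1, and $\delta$ is the root mean squared error of the outcome regressions in step 3. Both are unweighted averages over the active arm. Neither requires accurate prediction for decisions that are hardly ever taken.

**Theorem 2.** *For every $\rho\in(0,1]$, every law in $\mathcal M$ and every $n$, conditionally on the training sample,*

$$E|\hat\mu-\mu|\lesssim\mathcal R_n(\epsilon,\delta,\alpha,\beta).$$

The proof is in appendices A.2 and A.3. In particular, if the switching models are fitted at the parametric rate, $\epsilon+\alpha=O_p(n^{-1/2})$, then $\hat\mu-\mu=O_p(n^{-\min(\rho,1/2)})$ however wrong the outcome models are.

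For efficiency, we use the condition that switching is not deterministic for nearly all patients with given baseline covariates:

$$E_1\{p_k(1-p_k)\mid C\}\ge c_*>0,\qquad k=1,\dots,K. \tag{9}$$

This condition on an average still allows $p_k$ to equal or approach 0 and 1.

**Theorem 3.** *Let $\rho>1/2$.*

*(a) Consider any sequence of laws in $\mathcal M$, possibly changing with $n$. Suppose that $\delta$, $\beta$ and $\|\hat u_r-u_r\|$, $r=0,1$, tend to zero in probability, and that*

$$\epsilon^{2\rho}+\epsilon\delta^{2\rho-1}+\alpha(\alpha+\beta)=o_p(n^{-1/2}).$$

*Then $\hat\mu=n^{-1}\sum_i\phi_i+o_p(n^{-1/2})$. If $\operatorname{var}(\phi)$ stays away from zero, then $\sqrt n(\hat\mu-\mu)/\hat s$ converges in distribution to $N(0,1)$, where $\hat s^2$ is the sample variance of the $\hat\phi_i$.*

*(b) At every law in $\mathcal M$ that satisfies (9) and $\max_k\|a_k\|_\infty<A$, the efficient influence function of $\mu$ is $\phi-\mu$.*

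The proof is in appendix A.4. To avoid setting aside a training sample, one can cross-fit over a fixed number of equal folds (Chernozhukov et al., 2018 [3]). Part (a) applies to each fold, so the averaged estimator attains the efficiency bound for the whole sample.

The function $\phi$ also has the double robustness that Michiels et al. asked for. Suppose that $p_k$ and $a_k$ are correct. The mean of $\phi$ remains $\mu$ if $m_k$, $b_k$ and $u_r$ are misspecified, by Lemma 2 below. It also remains $\mu$ if $\pi$ is misspecified instead, because $E_1(\Phi\mid C)=u_1$ and $E_0(Z\mid C)=u_0$.

When $C$ is discrete, the conditions on $\alpha$ and $\beta$ follow from the others.

**Proposition 1.** *Let $\rho>1/2$, assume (9), and let $C$ take finitely many values, each with probability at least $c_*$. Carry out each fit on a separate training subsample of size proportional to $n$, with weights trimmed as in step 4. In each stratum of $C$, let $\hat a_k$ and $\hat b_k$ minimise the absolute sample means of (7) and (8) over their permitted ranges. Then*

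$$\alpha=O_p(\epsilon+n^{-1/2}),\qquad\beta=O_p(\epsilon+\delta+n^{-1/2}).$$

*If $\hat u_0$ and $\hat u_1$ are stratum means, the conditions on the fits in Theorem 3(a) therefore hold as soon as $\delta=o_p(1)$ and $\epsilon^{2\rho}+\epsilon\delta^{2\rho-1}=o_p(n^{-1/2})$.*

The proof is in appendix A.5. It suffices, for example, that both regression errors are $o_p(n^{-1/(4\rho)})$. This is $o_p(n^{-5/18})$ for $\rho=0.9$ and $o_p(n^{-5/16})$ for $\rho=0.8$.

## 5 Optimality

We use the structure-agnostic framework of Balakrishnan et al. (2023 [1]). An estimator is given the data, the preliminary fits and bounds on their errors, and may use them in any way.

**Theorem 4.** *Let $\rho\in(0,1]$, $\pi=1/2$, $\epsilon_0,\alpha_0,\beta_0\in[0,1]$ and $\delta_0\in[n^{-1/2},1]$. There exist covariate spaces, preliminary fits and offsets, the offsets being zero if $\rho<1$, such that every estimator $\tilde\mu$ satisfies*

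$$\sup E|\tilde\mu-\mu|\gtrsim\mathcal R_n(\epsilon_0,\delta_0,\alpha_0,\beta_0).$$

*The supremum is over the laws in $\mathcal M$ at which $\epsilon\le\epsilon_0$, $\delta\le\delta_0$, $\alpha\le\alpha_0$ and $\beta\le\beta_0$. It may be restricted to laws satisfying (9) with a constant $c_*$ depending only on $K$.*

The proof is in appendix B. Together with Theorem 2, this shows that (1) is the minimax rate, with no logarithmic gap.

The laws that give the term $n^{-\min(\rho,1/2)}$ follow, for $K=1$ and $\rho<1$, the logistic models of [11] with known coefficients. The failure of uniform root-$n$ estimation for $\rho<1/2$ is therefore a property of the estimand, and no choice of weights can repair it.

The term $\epsilon^{2\rho}$ remains when the outcome regressions are known. Hence correct outcome models cannot give uniform consistency when the switching model is wrong.

## 6 Discussion

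We have extended the balanced estimand to several visits and determined how accurately it can be estimated when rescue decisions may be nearly deterministic. The dilution factor, introduced to describe an untestable association, also determines whether root-$n$ estimation needs a positivity assumption.

Other approaches to post-treatment confounding use different assumptions or targets. Miles et al. (2017 [12]) bound natural effects when the confounder is discrete. Levis and Bonvini (2026 [9]) obtain sharp bounds for general confounders through optimal transport. They need no model such as (A3), but consider a mediator at one time point, and their estimation results assume bounded inverse probabilities. Rytgaard et al. (2026 [15]) handle repeated visits and survival outcomes. They balance concomitant medication by a random intervention that ignores post-baseline covariates, whereas the balanced estimand retains the link between a patient's health and rescue.

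For $\rho=1$, zero offsets and known intercepts, $E_1(W_KY)$ is an incremental propensity score effect. Kennedy (2019 [7]) showed that such effects can be estimated efficiently without positivity, and (6) reduces to his uncentred influence function in that case. The weights are then bounded. Schmidt and Wikle (2026 [16]) consider a power tilt intervention, which rescales the log odds as (A3) does. They note that its weights and second derivative diverge at the boundary, so that their expansion arguments do not apply without further assumptions. Lemma 1 below handles this singularity, and (5) accounts for intercepts that must be learned from the control arm.

Slow rates under limited overlap are familiar for average treatment effects (Khan and Tamer, 2010 [8]), and Dorn (2025 [4]) analyses thresholded doubly robust estimators under tail bounds on the propensity score. Here no tail bound is assumed. Our sequential regressions follow Bang and Robins (2005 [2]), and the visit-by-visit expansion of the bias follows the approach of Luedtke et al. (2017 [10]). The random-sign mixtures in appendix B are a standard device, used in this framework in [1] and by Jin and Syrgkanis (2024 [6]).

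Several limitations remain. Assumptions (A2) and (A3) cannot be verified from the data. The outcome, intercepts and offsets must be bounded, the constants may grow rapidly with $K$, and censored outcomes are not covered. Efficiency refers to $\mathcal M$: parametric restrictions may lower the variance bound, and smoothness assumptions may permit smaller nuisance terms than those in (1). We have not studied numerical performance.

## References

1. S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
2. H. Bang and J. M. Robins. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61:962–973, 2005.
3. V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68, 2018.
4. J. Dorn. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2025.
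5. International Council for Harmonisation. *Addendum on estimands and sensitivity analysis in clinical trials, E9(R1)*, 2019.
6. J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.
7. E. H. Kennedy. Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association*, 114:645–656, 2019.
8. S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78:2021–2042, 2010.
9. A. W. Levis and M. Bonvini. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458, 2026.
10. A. R. Luedtke, O. Sofrygin, M. J. van der Laan and M. Carone. Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459, 2017.
11. H. Michiels, C. Sotto, A. Vandebosch and S. Vansteelandt. A novel estimand to adjust for rescue treatment in clinical trials. arXiv:2009.12052, 2020.
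12. C. Miles, P. Kanki, S. Meloni and E. Tchetgen Tchetgen. On partial identification of the natural indirect effect. *Journal of Causal Inference*, 5, 2017.
13. J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7:1393–1512, 1986.
14. J. M. Robins and S. Greenland. Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 3:143–155, 1992.
15. H. C. W. Rytgaard, E. Fong, J. M. Tarp, T. A. Gerds, M. J. van der Laan and H. Ravn. Estimation of treatment effects in presence of differential use of post-randomization concomitant medication with time-to-event outcomes. arXiv:2605.05859, 2026.
16. T. M. Schmidt and N. B. Wikle. Calibrated Bayesian inference for stochastic intervention effects. arXiv:2608.02924, 2026.
17. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

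## Appendix A Proposed estimator

### A.1 Identification

*Proof of Theorem 1.* Fix $t$. For $k\le\min(t,K)$, the vector $\bar L^1_k$ is part of $X^t$. By (A1)–(A3), the hazards of $T^1$ and $T^0$ at visit $k$ given $X^t$ are therefore $p_k$ and $h_k$. Hence

$$P(T^1=t\mid X^t)=\prod_kg_k(S_k),\qquad P(T^0=t\mid X^t)=\prod_kf_k(S_k),$$

with the right-hand sides evaluated at the record given by $X^t$ and $T=t$. Now $f_k(s)=0$ exactly when $g_k(s)=0$. So the law $Q$ of $(X^{T^0},T^0)$ has density $W_K$ with respect to the law of $(X^{T^1},T^1)$, which is $P_1$. In other words, $Q$ is obtained from $P_1$ by replacing each $p_k$ by $h_k$. This gives the formula for $\mu$. Equation (2) is the identity $E_Q(S_k\mid C)=P(T^0=k\mid C)$.

As a function of $a_k$, the left side of (2) is continuous. Its limits at $-\infty$ and $+\infty$ are the first and third numbers in the theorem. If they differ, the function is strictly increasing, and there is a root exactly when the second number lies strictly between them. That root is unique. If they coincide, then $p_k\in\{0,1\}$ almost surely given $C$, and $h_k=p_k$ whatever $a_k$ is. This proves uniqueness and necessity.

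Conversely, suppose that (2) is solvable at each step. Draw $C$ and the never-rescued path from the conditional laws of the active arm, taking arbitrary versions off their support. For each finite $t$, continue from visit $t$ after a switch to obtain $X^t$. Given all $X^t$, draw $T^1$ and $T^0$ independently, with hazards $p_k$ and $h_k$ along the never-rescued path. By (2), $(C,T^0)$ has the law of $(C,T)$ under $P_0$. Draw the remaining control variables from their $P_0$ law given this pair, and draw $R$ given $C$ independently of the rest. This construction satisfies (A1)–(A3) and reproduces the observed law. ∎

*Proof of (3).* For $|c|\le2A$, the denominator of $\sigma(p,c)$ lies in $[e^{-2A},1+e^{2A}]$. Hence

$$g_k(s)^\rho\lesssim f_k(s)\lesssim g_k(s)^\rho, \tag{10}$$

and likewise with hats. This gives $1\lesssim W_k\lesssim G_k^{\rho-1}$. Integrating out $S_K,\dots,S_1$ in turn gives $E_1(1\{T=t\}/G_K)\le1$ for each of the $K+1$ values of $t$. Finally, $G_k\ge G_K$. ∎

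### A.2 Bias

We condition on the training sample and compare $\hat\mu$ with an infeasible estimator that discards underestimated probabilities. Let $\theta=(1-2^{-1/K})/2\le1/4$ and

$$\bar w_k(s)=\begin{cases}\hat f_k(s)/\hat g_k(s)&\text{if }\hat g_k(s)\ge(1-2\theta)g_k(s)>0,\\0&\text{otherwise.}\end{cases}$$

Put $\bar f_k(s)=g_k(s)\bar w_k(s)$ and $\bar W_k=\prod_{j\le k}\bar w_j(S_j)$. Then $\bar f_k\le2\hat f_k$ and $\bar W_k\lesssim G_k^{\rho-1}$. Let $\bar\Phi$ and $\bar\phi$ be $\hat\Phi$ and $\hat\phi$ with the weights $\bar W_k$ in place of $\hat W_k$.

Let $h_k^*=\sigma(p_k,\hat a_k+q_k)$, with corresponding probabilities $f_k^*$ and law $Q^*$. Let $m_k^*,D_k^*,V_k^*$ be defined by (4) with $h_k^*$ and $\hat b_k$ in place of $h_k$ and $b_k$. These functions are bounded by constants. Define $\zeta_k^2=\sum_sg_k(s)\{\hat m_k(s)-m_k^*(s)\}^2$ and

$$B_k=\sum_s\{\bar f_k(s)-\hat f_k(s)\}\{m_k^*(s)-\hat m_k(s)\}+(\hat h_k-h_k^*)D_k^*+\rho\hat D_k\sum_s\bar f_k(s)(s-\hat h_k). \tag{11}$$

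We will see that $B_k$ is the bias contributed by visit $k$.

**Lemma 1.** *At every history, $|B_k|\lesssim d_k^{2\rho}$ if $\rho\le1/2$. If $\rho>1/2$, then*

$$|B_k|\lesssim d_k^{2\rho}+d_k\zeta_k^{2\rho-1},\qquad|\hat h_k-h_k^*|+\sum_s|\bar f_k(s)-\hat f_k(s)|\lesssim d_k .$$

*Proof.* Drop the index $k$. Since $\sigma(1-p,-c)=1-\sigma(p,c)$, exchanging the labels $s=0,1$ and changing the signs of $\hat a+q$ and $\hat b$ leaves the claims unchanged. We may thus assume $p+\hat p\le1$.

Put $x=\max(p,\hat p)$. If $x=0$, all left-hand sides vanish. Otherwise put $v=|\hat p-p|/x\le1$, so that $xv^2\le4d^2$.

*Case 1: $v>\theta$.* Here $x\lesssim d^2$, so it suffices to bound all left-hand sides by a multiple of $x^\rho$. If $x>\theta$, this follows from boundedness. If $x\le\theta$, then $\hat g(0)\ge(1-2\theta)g(0)>0$, so $\bar f(0)=\hat f(0)\{1+O(x)\}$. Moreover, $h^*$, $\hat h$ and $\bar f(1)$ are $O(x^\rho)$ by (10). Consequently $\hat h-h^*$, $\bar f(s)-\hat f(s)$ and $\sum_s\bar f(s)(s-\hat h)$ are all $O(x^\rho)$, as required.

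*Case 2: $v\le\theta$.* Now $p,\hat p\in[3x/4,x]$ and $x\le4/7$. Both ratios $\hat g(s)/g(s)$ are at least $1-4v/3\ge1-2\theta$. Thus $\bar f(s)=\hat f(s)g(s)/\hat g(s)$, and $|\bar f(s)-\hat f(s)|\lesssim x^\rho v$ for both $s$.

The derivatives of $\sigma$ in its first argument are

$$\sigma'=\frac{\rho\sigma(1-\sigma)}{p(1-p)},\qquad\sigma''=\sigma'\,\frac{\rho(1-2\sigma)-(1-2p)}{p(1-p)}. \tag{12}$$

On $[3x/4,x]$ they are $O(x^{\rho-1})$ and $O(x^{\rho-2})$. Hence $|\hat h-h^*|\lesssim x^\rho v$. As $x^\rho v\le2d$ for $\rho>1/2$, the last claim of the lemma follows.

Next,

$$\rho\sum_s\bar f(s)(s-\hat h)=\rho\hat h(1-\hat h)\Big(\frac p{\hat p}-\frac{1-p}{1-\hat p}\Big)=\sigma'(\hat p)(p-\hat p).$$

The last two terms of (11) therefore sum to

$$D^*\{\hat h-h^*+\sigma'(\hat p)(p-\hat p)\}+(\hat D-D^*)\,\sigma'(\hat p)(p-\hat p).$$

Let $z=\max_s|\hat m(s)-m^*(s)|\lesssim1$. Then $|\hat D-D^*|\le2z$, and Taylor's theorem gives

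$$|B|\lesssim x^\rho v^2+x^\rho vz .$$

The first term is at most $(xv^2)^\rho\lesssim d^{2\rho}$. For $\rho\le1/2$, the second has the same bound because $v\le v^{2\rho}$. For $\rho>1/2$, note that both $g(s)$ are at least $3x/4$, so $xz^2\lesssim\zeta^2$. Then

$$x^\rho vz\lesssim(x^{1/2}v)(x^{1/2}z)^{2\rho-1}\lesssim d\,\zeta^{2\rho-1}.\qquad∎$$

**Lemma 2.** $|E\bar\phi-\mu|\lesssim\epsilon^{2\rho}+\epsilon\delta^{\max(2\rho-1,0)}+\alpha(\alpha+\beta)$.

*Proof.* Define $\bar\Phi_{K+1}=Y$ and

$$\bar\Phi_k=\hat V_k+\bar w_k(S_k)\{\bar\Phi_{k+1}-\hat m_k(S_k)+\rho(S_k-\hat h_k)\hat D_k\},$$

so that $\bar\Phi_1=\bar\Phi$. The identity $\hat V_k-V_k^*=\sum_s\hat f_k(s)\{\hat m_k(s)-m_k^*(s)\}+(\hat h_k-h_k^*)D_k^*$ yields

$$E_1(\bar\Phi_k-V_k^*\mid H_k)=B_k+E_1\{\bar w_k(S_k)(\bar\Phi_{k+1}-V_{k+1}^*)\mid H_k\}.$$

By (4), $E_1V_1^*=E_{Q^*}\hat Z$. Since $\pi$ is known, $E\bar\phi=E_1\bar\Phi-E_0\hat Z$. By (2), $\mu=E_Q\hat Z-E_0\hat Z$. Iterating the last display, we obtain

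$$E\bar\phi-\mu=\sum_kE_1(\bar W_{k-1}B_k)+(E_{Q^*}\hat Z-E_Q\hat Z). \tag{13}$$

*The sum in (13).* By (3) and Hölder's inequality, $E_1(G_{k-1}^{\rho-1}d_k^{2\rho})\lesssim\epsilon^{2\rho}$. With Lemma 1, this settles the case $\rho\le1/2$.

For $\rho>1/2$, write

$$\hat V_k-V_k^*=\sum_sf_k^*(s)\{\hat m_k(s)-m_k^*(s)\}+(\hat h_k-h_k^*)\hat D_k .$$

Since $f_k^*\lesssim g_k^{1/2}$, Lemma 1 gives $|\hat V_k-V_k^*|\lesssim\zeta_k+d_k$. Also $\|\zeta_k\|\le\delta+\|\hat V_{k+1}-V^*_{k+1}\|$. Backward induction gives

$$\|\zeta_k\|+\|\hat V_k-V_k^*\|\lesssim\epsilon+\delta. \tag{14}$$

Hölder's inequality with reciprocal exponents $1-\rho$, $1/2$ and $\rho-1/2$ now gives

$$E_1(G_{k-1}^{\rho-1}d_k\zeta_k^{2\rho-1})\lesssim\epsilon(\epsilon+\delta)^{2\rho-1}\le\epsilon^{2\rho}+\epsilon\delta^{2\rho-1}.$$

*The last term in (13).* Put $\Delta_k=\hat a_k-a_k$, and let $|\Delta|$ be the Euclidean norm of this vector. Then

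$$\frac{dQ^*}{dQ}=\prod_k\frac{e^{S_k\Delta_k}}{1-h_k+h_ke^{\Delta_k}}=1+\sum_k\Delta_k(S_k-h_k)+O(|\Delta|^2).$$

From (4), $E_Q(Z\mid H_k,S_k)=m_k(S_k)-\sum_{j\le k}b_jS_j$. Hence, by (5),

$$E_Q\{Z(S_k-h_k)\mid C\}=E_Q\{h_k(1-h_k)D_k\mid C\}=0.$$

Since $|\hat Z-Z|\le|\hat b-b|$, and $C$ has the same law under $Q$ and $P_1$,

$$|E_{Q^*}\hat Z-E_Q\hat Z|\lesssim E\big(|\Delta|^2+|\Delta|\,|\hat b-b|\big)\lesssim\alpha(\alpha+\beta).\qquad∎$$

### A.3 Trimming

*Proof of Theorem 2.* Write $\mathbb P_n$ for the sample average and put $\kappa=K+1$. Let $U_i^\circ$ be $U_i$ computed with the true probabilities, so that $EU_i^\circ\le\kappa$ by (3). Let $N^\circ$ be the least number of $U_i^\circ$ that must be removed to bring their sum down to at most $2\kappa n$.

For $x>0$, consider

$$\sum_i1\{U_i^\circ>n/x\}\qquad\text{and}\qquad\sum_i(x/n)\,U_i^\circ\,1\{U_i^\circ\le n/x\}.$$

Each is a sum $\Sigma$ of independent $[0,1]$ variables with $E\Sigma\le\kappa x$. Thus $E2^\Sigma\le e^{\kappa x}$, and $P(\Sigma>2\kappa x)\le e^{-\kappa x/3}$. If neither sum exceeds $2\kappa x$, then $N^\circ\le2\kappa x$. It follows that $P(N^\circ>y)\le2e^{-y/6}$, so $EN^\circ\le12$.

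Call a patient in the active arm *underestimated* if $\hat g_k(S_k)<(1-2\theta)g_k(S_k)$ for some $k$. Since

$$\sum_sg_k(s)\,1\{\hat g_k(s)<(1-2\theta)g_k(s)\}\lesssim d_k^2,$$

the number $N$ of such patients satisfies $EN\lesssim n\epsilon^2$. All other patients have $U_i\le2U_i^\circ$. Step 4 removes as few values as possible, so it trims at most $N+N^\circ$ patients. The set $I$ of patients who are underestimated or trimmed therefore satisfies $E|I|/n\lesssim\epsilon^2+1/n$.

For a patient in the active arm outside $I$, the weights $\hat W_k$ and $\bar W_k$ coincide. Inside $I$, both are at most a multiple of $\tilde U_i^{1-\rho}$, where

$$\tilde U_i=U_i^\circ+U_i\,1\{i\text{ is not trimmed}\}$$

and the second term is zero for trimmed patients. Step 4 guarantees $E\,\mathbb P_n\tilde U\le5\kappa$. Hölder's inequality for the measure $E\,\mathbb P_n$ gives, whenever $j\ge1$ and $j(1-\rho)<1$,

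$$E\,\mathbb P_n|\hat\phi-\bar\phi|^j\lesssim\sum_kE\,\mathbb P_n\big(R|\hat W_k-\bar W_k|^j\big)\lesssim(\epsilon^2+1/n)^{1-j(1-\rho)}. \tag{15}$$

For $j=1$, this is at most a multiple of $\epsilon^{2\rho}+n^{-\rho}$.

Finally, $|\bar\phi|\lesssim1+(U^\circ)^{1-\rho}$. So $\bar\phi$ has a bounded moment of order $\gamma=\min\{2,1/(1-\rho)\}$. The inequality of von Bahr and Esseen (1965 [17]) states that $E|\sum_i\xi_i|^\gamma\le2\sum_iE|\xi_i|^\gamma$ for independent centred variables and $1\le\gamma\le2$. It gives

$$E|\mathbb P_n\bar\phi-E\bar\phi|\lesssim n^{1/\gamma-1}=n^{-\min(\rho,1/2)}.$$

Adding this bound, (15) with $j=1$, and Lemma 2 proves the theorem. ∎

### A.4 Influence function

*Proof of Theorem 3(a).* We first show that $\bar\phi$ is close to $\phi$ in mean square. Write

$$\bar W_k-W_k=(\bar W_{k-1}-W_{k-1})\bar w_k(S_k)+W_{k-1}\{\bar w_k(S_k)-f_k(S_k)/g_k(S_k)\}.$$

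We have $E_1\{\bar w_k(S_k)\mid H_k\}\le2$ and $\|W_{k-1}\|\lesssim1$. By Lemma 1, $\sum_s|\bar f_k(s)-f_k(s)|\lesssim d_k+|\Delta_k|$. Induction on $k$ gives

$$E_1|\bar W_k-W_k|\lesssim\epsilon+\max_{j\le k}\|\Delta_j\|. \tag{16}$$

Backward induction in (4) gives $|m_k^*(s)-m_k(s)|\lesssim\sum_{j>k}(|\Delta_j|+|\hat b_j-b_j|)$. The same bound holds for $|V_k^*-V_k|$ with the sum over $j\ge k$. Together with (14),

$$\|\hat m_k(S_k)-m_k(S_k)\|\lesssim\epsilon+\delta+\alpha+\max_{j>k}\|\hat b_j-b_j\|,\qquad\|\hat V_k-V_k\|\lesssim\epsilon+\delta+\alpha+\beta, \tag{17}$$

where an empty maximum is zero.

Now $(S_k-h_k)D_k=m_k(S_k)-b_kS_k-V_k$, and likewise with hats. So (17) controls the error in each bounded term in braces in (6). With (16) and the Cauchy–Schwarz inequality, we get

$$E|\bar\phi-\phi|\lesssim\epsilon+\delta+\alpha+\beta+\sum_r\|\hat u_r-u_r\|=o_p(1).$$

Because $\rho>1/2$, (3) bounds a moment of $\bar\phi$ and $\phi$ of some order greater than 2, uniformly over $\mathcal M$. Interpolation gives $E(\bar\phi-\phi)^2=o_p(1)$.

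Consider the decomposition

$$\hat\mu-\mathbb P_n\phi=\mathbb P_n(\hat\phi-\bar\phi)+(\mathbb P_n-E)(\bar\phi-\phi)+(E\bar\phi-\mu).$$

The three terms are $o_p(n^{-1/2})$ by (15), Chebyshev's inequality and Lemma 2 respectively, applied conditionally on the training sample.

The uniform moment bound gives Lyapunov's condition for $\phi$, and a law of large numbers for $\phi$ and $\phi^2$ along the sequence of laws. By (15) with $j=2$ and the mean square convergence above, $\mathbb P_n(\hat\phi-\phi)^2=o_p(1)$. Hence $\hat s^2-\operatorname{var}(\phi)=o_p(1)$, and the normal limit follows. ∎

*Proof of Theorem 3(b).* Since $\pi$ is known, every score lies in the space $\mathcal T$ of square integrable functions $\psi$ with $E\psi=0$ and $E(\psi\mid R,C)=E(\psi\mid C)$. Bounded functions are dense in $\mathcal T$, as one sees by truncating and recentring $E(\psi\mid C)$ and $\psi-E(\psi\mid R,C)$ separately. The function $\phi-\mu$ lies in $\mathcal T$, because $E(\phi\mid R,C)=u_1-u_0$.

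Take a bounded $\psi\in\mathcal T$ and put $dP^\eta=(1+\eta\psi)\,dP$. This leaves $\pi$ unchanged and multiplies each conditional law by $1+O(\eta)$. In particular, the sets where $p_k$ is 0 or 1 are unchanged, and elsewhere $\operatorname{logit}p_k$ changes by $O(\eta)$. These bounds are uniform in the history.

By (9) and (10),

$$E_1\{W_{k-1}h_k(1-h_k)\mid C\}\gtrsim c_*. \tag{18}$$

This quantity is the slope in $a_k$ of the left side of (2), and the bound holds for every value of the intercept in $[-A,A]$.

Suppose that $a_1,\dots,a_{k-1}$ change by $O(\eta)$, uniformly in $C$. Then both sides of (2) change by $O(\eta)$. By (18), for small $\eta$ there is still a root, within $O(\eta)$ of $a_k$. By induction, $P^\eta\in\mathcal M$ for small $\eta$, and each $W_k$ and $f_k$ is multiplied by $1+O(\eta)$. Backward induction in (4) and (5), again using (18), shows that each $b_k$ changes by $O(\eta)$.

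Apply Lemma 2 with true law $P^\eta$, taking the functions belonging to $P$ as the fits. All four errors are $O(\eta)$, and $\bar\phi=\phi$ almost surely for small $\eta$. Therefore

$$\mu(P^\eta)=E_{P^\eta}\phi+O(|\eta|^{2\rho})=\mu(P)+\eta\,E\{(\phi-\mu)\psi\}+o(\eta).$$

So the tangent space is $\mathcal T$, and $\phi-\mu$ is a gradient that belongs to it. It is thus the efficient influence function. ∎

### A.5 Discrete baseline covariates

*Proof of Proposition 1.* Condition on the fits preceding $\hat a_k$, and fix a stratum. Let $\hat F(x)$ be the sample mean of (7) times the stratum indicator, with $x$ in place of $a_k$. Let $F_n(x)$ be the same mean with the true $W_{k-1}$ and $p_k$. Lemma 1 gives $|\sigma(\hat p_k,x+q_k)-\sigma(p_k,x+q_k)|\lesssim d_k$, uniformly in $|x|\le A$. By (15), (16) and $\|W_{k-1}\|\lesssim1$,

$$\sup_{|x|\le A}|\hat F(x)-F_n(x)|=O_p\big(\epsilon+n^{-1/2}+\max_{j<k}\|\Delta_j\|\big).$$

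By (2) and (3), $F_n(a_k)=O_p(n^{-1/2})$. By (9) and (10), the slope of $F_n$ on $[-A,A]$ is bounded away from zero with probability tending to one. Since $|\hat F(\hat a_k)|\le|\hat F(a_k)|$, the error $|\hat a_k-a_k|$ has the order displayed above. Forward induction gives the bound on $\alpha$.

For (8), note that $h_k(1-h_k)\lesssim\min_sg_k(s)^{1/2}$. Hence, for $s=0,1$,

$$E_1\{W_{k-1}h_k(1-h_k)|\hat m_k(s)-m_k(s)|\}\lesssim\|\hat m_k(S_k)-m_k(S_k)\|.$$

By Lemma 1 and (15)–(17), the sample mean of (8) in a stratum thus differs from its version with the true functions by

$$O_p\big(\epsilon+\delta+\alpha+n^{-1/2}+\max_{j>k}\|\hat b_j-b_j\|\big),$$

uniformly over the permitted range of $b_k$. That version is $O_p(n^{-1/2})$ at the true $b_k$, by (5) and (3). By (18), its slope is bounded away from zero with probability tending to one. The same argument, now with backward induction, gives the bound on $\beta$.

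Consistency of the stratum means follows from (17) and $|\hat Z-Z|\le|\hat b-b|$. Finally,

$$\alpha(\alpha+\beta)=O_p\{\epsilon^2+\epsilon\delta+n^{-1/2}(\epsilon+\delta)+n^{-1}\},$$

which is $o_p(n^{-1/2})$ under the stated conditions. ∎

## Appendix B Lower bounds

To prove Theorem 4, it suffices to treat the terms of (1) separately and use the construction for the largest one.

### B.1 Reduction to testing

We describe only the first visit and drop its index. At later visits, $L_k$ is constant, $q_k=0$, and patients who have not yet switched do so with probability $1/2$ in both arms, with no effect on $Y$. Then $a_k=b_k=0$ for $k\ge2$. For these visits we take $\hat p_k=p_k$, $\hat a_k=\hat b_k=0$ and $\hat m_k(s)=\hat m_1(S_1)$. The estimand and the four errors are then those of the problem with $K=1$.

We set $Y=0$ in the control arm, and $\hat u_0=\hat u_1=0$. All laws below have $E_1\{p(1-p)\mid C\}\ge1/8$ and $E_1(p\mid C)=1/2$ at the first visit. They therefore satisfy (9) at every visit.

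We use Le Cam's bound in the following form. Suppose that $\mu$ is constant on each of two families of laws, and that the two values differ by $\Gamma$. If mixtures of the $n$-sample laws over the two families are within total variation distance $1/2$, then every estimator has maximal mean absolute error at least $\Gamma/4$.

To form mixtures, we include a covariate $\xi$ that is uniform on $[0,1]$. The law of the other variables depends on $\xi$ only through a sign $\nu=\nu(\xi)$. Divide $[0,1]$ into $2n^2$ equal intervals. On each interval independently, let $\nu$ be $+1$ on a randomly chosen half (left or right) and $-1$ on the other. For every such choice, $\nu(\xi)$ is a symmetric sign, so $\mu$ and the errors below do not depend on the choice.

Suppose that two hypotheses give the same law of one observation after averaging over $\nu=\pm1$. If the $\xi_i$ lie in distinct intervals, their signs are independent under the mixture, and the two mixtures agree conditionally on the $\xi_i$. The complementary event has probability at most $1/4$, so Le Cam's bound applies.

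### B.2 The terms in $n$, $\epsilon$ and $\delta$

Let $C$ be constant and $L=(\xi,J)$, where $J$ is independent of $\xi$ and equals $-1,0,1$ with probabilities $1/4,1/2,1/4$. In the active arm:

- if $J=0$, then $p=1/2$;
- if $J=1$, the decision $S=1$ is called rare, and if $J=-1$, the decision $S=0$ is called rare;
- the rare decision has probability $x$;
- $Y\in\{-1,1\}$ has mean $y$ after a rare decision and mean zero otherwise.

Both $x$ and $y$ may depend on $\nu$. In the control arm, $S$ is an independent fair coin. The offset is $q=c_0J$, with $c_0=0$ if $\rho<1$ and $c_0=1$ if $\rho=1$.

The identity $\sigma(1-x,-c)=1-\sigma(x,c)$ shows that $a=0$ solves (2). The contrasts $m(1)-m(0)$ at $J=\pm1$ are $\pm y$ and have equal weights in (5), so $b=0$. Thus

$$\mu=\tfrac12E\{F(x)\,y\},\qquad F(x)=\sigma(x,c_0).$$

The law of an observation is affine in $(x,xy)$. We take $\hat a=\hat b=0$. The fits $\hat p$ and $\hat m$ have the form above, with $x$ replaced by a constant $\tau\le\tau_0$ and $y$ by a constant $\hat y$.

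If $\rho<1$, then (12) shows that, as $x\downarrow0$,

$$F(x)\sim x^\rho,\qquad F''(x)\sim\rho(\rho-1)x^{\rho-2},\qquad\{F(x)/x\}'\sim(\rho-1)x^{\rho-2}.$$

We can therefore fix $\tau_0\le1/4$, depending only on $\rho$, such that for all $\tau\le\tau_0$,

$$-F''(x)\gtrsim\tau^{\rho-2},\qquad-\{F(x)/x\}'\gtrsim\tau^{\rho-2}\qquad\text{on }[\tau/2,3\tau/2]. \tag{19}$$

If $\rho=1$, then $F(x)=ex/\{1+(e-1)x\}$, and (19) holds for $\tau=\tau_0=1/4$.

*(i) The sampling term.* Let $x=\tau$ and $\hat y=0$. Compare $y=0$ with $y=z$, where $0<z\le1$ and $\tau z^2\le1/n$. Then $\epsilon=0$ and $\delta\le n^{-1/2}$. The chi-squared divergence for one observation is $\tau z^2/4$. The total variation distance for the sample is thus at most $\frac12(e^{1/4}-1)^{1/2}<1/2$.

The separation is $\Gamma\gtrsim\tau^\rho z$. The choices $(\tau,z)=(\tau_0/n,1)$ and $(\tau_0,n^{-1/2})$ give $n^{-\rho}$ and $n^{-1/2}$.

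*(ii) The term $\epsilon_0^{2\rho}$.* Assume $\epsilon_0>0$, and let $y=\hat y=1$. Compare $x=\tau$ with $x=\tau(1+\nu v)$, where $0<v\le1/2$. The laws averaged over $\nu$ agree. We have $\delta=0$ and

$$\epsilon^2\le\tfrac12(\tau v)^2\{1/\tau+1/(1-\tau)\}\le\tau v^2 .$$

By (19), $\Gamma\gtrsim\tau^\rho v^2$. Take $(\tau,v)=(\tau_0\epsilon_0^2,1/2)$ if $\rho<1$, and $(\tau_0,\epsilon_0/2)$ if $\rho=1$. In both cases $\epsilon\le\epsilon_0$ and $\Gamma\gtrsim\epsilon_0^{2\rho}$.

*(iii) The product term.* This is dominated by (ii) unless $\rho>1/2$ and $0<\epsilon_0\le\delta_0$, which we now assume. Let $x=\tau(1+\nu v)$ under both hypotheses, and let $\hat y=0$. Compare $y=0$ with $y=\nu z\tau/(2x)$, where $0<v\le1/2$ and $0<z\le1$.

Then $|y|\le z$ and $xy$ averages to zero, so the averaged laws agree. Moreover $\epsilon^2\le\tau v^2$ and $\delta^2\le\tau z^2$. By (19),

$$\Gamma=\frac{z\tau}8\left|\frac{F(\tau+\tau v)}{\tau+\tau v}-\frac{F(\tau-\tau v)}{\tau-\tau v}\right|\gtrsim\tau^\rho vz .$$

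Take $(\tau,v,z)=(\tau_0\delta_0^2,\ \epsilon_0/(2\delta_0),\ 1)$ if $\rho<1$, and $(\tau_0,\epsilon_0/2,\delta_0)$ if $\rho=1$. The error constraints hold, and $\Gamma\gtrsim\epsilon_0\delta_0^{2\rho-1}$.

### B.3 The term in $\alpha$ and $\beta$

Let $C=\xi$ and $q=0$. In the active arm, let $L=(J,J')$ consist of two signs that are independent given $C$, with means $0$ and $\lambda$. Let $p=\operatorname{expit}(J)$ and $Y=S(J+J')/2$. In the control arm, $L$ is constant and patients switch with probability

$$r(a)=\tfrac12(h_++h_-),\qquad h_\pm=\operatorname{expit}(a\pm\rho).$$

Then $a$ solves (2). We take $\hat p$ and $\hat m$ to be the true functions, which do not depend on $(a,\lambda)$, and $\hat a=\hat b=0$. Direct calculation gives

$$b=\frac{\lambda-\lambda_0(a)}2,\qquad\lambda_0(a)=\frac{h_-(1-h_-)-h_+(1-h_+)}{h_-(1-h_-)+h_+(1-h_+)},\qquad\mu=E\Big\{\frac{h_+-h_-}4+\frac{\lambda\,r(a)}2\Big\}.$$

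Compare $a=\lambda=0$ with

$$a=\nu x,\qquad\lambda=\lambda_0(\nu x)+\nu\beta_0/2,\qquad x=\tau_1\alpha_0 .$$

Here $\tau_1\le1$ is a positive constant, small enough that $|\lambda|\le1$. The errors satisfy $\epsilon=\delta=0$, $\alpha\le\alpha_0$ and $\beta\le\beta_0$. The law of an observation is affine in $(\lambda,r)$, and both $\lambda_0(a)$ and $r(a)-1/2$ are odd in $a$. Hence the averaged laws agree.

Put $c_1=\operatorname{expit}'(\rho)>0$ and $c_2=-\operatorname{expit}''(\rho)>0$. Taylor expansion gives

$$h_+-h_-=2\operatorname{expit}(\rho)-1-c_2a^2+O(|a|^3),$$

$$r(a)=\tfrac12+c_1a+O(|a|^3),\qquad\lambda_0(a)=\frac{c_2}{c_1}a+O(|a|^3).$$

Averaging over $\nu$, the two values of $\mu$ differ by

$$\tfrac14c_2x^2+\tfrac14c_1\beta_0x+O(x^3).$$

For sufficiently small $\tau_1$, depending only on $\rho$, this is at least a constant times $\alpha_0(\alpha_0+\beta_0)$. This completes the proof of Theorem 4. ∎
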